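\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ERR}{\mathrm{ERR}}

\begin{document}

\title{Pairwise $\chi^2$ Statistics and Hidden Dependence\\ in Autologistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Autologistic signatures for mass spectra are built from two screening tables: the frequencies of single biomarkers, and the $\chi^2$ statistics of pairs of biomarkers. We ask how much discriminating power can remain hidden from these tables. Consider an autologistic distribution on $d$ sites, with frequencies bounded away from $0$ and $1$ and with arbitrary interactions, and let $R$ be the sum of its squared pairwise correlations. If $R$ stays below a constant smaller than $1/2$, its divergence from the independent model with the same frequencies is bounded uniformly in $d$. The value $1/2$ is sharp: with $R=1/2+o(1)$, the two models can be discriminated with error $d^4 2^{-d}$. If the correlation matrix has its eigenvalues bounded below, the divergence is at most exponential in $R$. This growth is also sharp. We construct well conditioned models with $R=O(\log d)$ which are concentrated on $d^2$ configurations. In particular, neither the sum of the pairwise mutual informations nor the log-determinant of the correlation matrix bounds the divergence up to any polynomial.

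\medskip\noindent\textit{Key words:} autologistic distribution; Ising model; clique discovery; maximum entropy; Bayes error; Hadamard matrices.
\end{abstract}

\section{Introduction}

A proteomic mass spectrum can be coded by a binary vector which records the presence or absence of each reference biomarker. Kong and Azencott (2014) discriminate between two groups of such vectors by fitting one autologistic distribution to each group. They select sites by the ratio of their frequencies in the two groups, a choice which they motivate by the case of weakly correlated sites. They then select cliques by the $\chi^2$ statistics of $2\times2$ contingency tables.

Suppose that this screening finds almost nothing: the frequencies agree in the two groups, and even the \textit{sum} of all the $\chi^2$ statistics is small. Can the groups still be easy to discriminate? For general distributions they can, since $d$ pairwise independent bits may take only $O(d)$ joint values. An autologistic distribution, however, is determined by its frequencies and correlations, and is independent as soon as it is pairwise independent. So one expects an inequality bounding its total dependence by its $\chi^2$ table.

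The results that we know of do not provide such an inequality. Schneidman \textit{et al.} (2006) observed that many weak correlations can add up to a strong collective effect. The expansions of Roudi \textit{et al.} (2009) and Sessak and Monasson (2009) approximate the entropy by means of pairwise informations or of a log-determinant, but they are perturbative. The divergence bounds of Daskalakis \textit{et al.} (2019) and Devroye \textit{et al.} (2020) involve the size of the interactions. The closest works without such a restriction are the following two. Li and Risteski (2016) construct distributions with entropy of order $d$ which match prescribed correlations up to constant factors, but not exactly. Albanna \textit{et al.} (2017) match them exactly. They obtain a lower bound of order $d$ on the maximum entropy for exchangeable constraints, while their lower bound for general constraints is at most $\log d$.

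In this paper, we bound the divergence from independence of an arbitrary autologistic distribution by a function of its total $\chi^2$ and of the smallest eigenvalue of its correlation matrix. The bound involves neither the number of sites nor the size of the parameters. We deduce that uniform control by the total $\chi^2$ alone holds exactly below the value $1/2$. Our bound grows exponentially, whereas the Gaussian analogue is linear, and our main construction shows that the exponential growth is real.

\section{Autologistic Distributions and Total $\chi^2$}

\subsection{Notations}

An \textit{autologistic distribution} on $\{0,1\}^d$ is a probability of the form
\[
\pi(x)=\frac1Z\exp\Big(-\sum_s\theta_sx_s-\sum_{s<t}\theta_{s,t}x_sx_t\Big),
\]
with arbitrary real parameters. Let $X$ have distribution $\pi$. Denote by $m_s=\pi(X_s=1)$ its frequencies, by $C=(\rho_{st})$ its correlation matrix, and by $\bar\pi$ the product distribution with the same frequencies. The \textit{total $\chi^2$} of $\pi$ is
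\[
R=R(\pi)=\sum_{s<t}\rho_{st}^2=\tfrac12\|C-\Id\|_F^2 .
\]
Here $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|$ will be the operator norm. Kong and Azencott discard rare biomarkers by a frequency threshold. We use the two-sided version: throughout, $0<\tau\le1/2$ is fixed and $\tau\le m_s\le1-\tau$ for all $s$.

\subsection{Hidden discriminating power}

In the discrimination task $\pi$ vs $\bar\pi$, every single biomarker is useless. With equal weights on the two groups, the optimal separator has error
\[
\ERR(\pi)=\tfrac12\sum_x\min\{\pi(x),\bar\pi(x)\}.
\]
We also use the multi-information
\[
D(\pi)=D(\pi\,\|\,\bar\pi)=\sum_x\pi(x)\log\frac{\pi(x)}{\bar\pi(x)},
\]
which is the sum of the entropies of the sites minus the entropy of $\pi$. The inequality of Bretagnolle and Huber (1979) gives
\begin{equation}\label{BH}
\ERR(\pi)\ge\tfrac14\,e^{-D(\pi)}.
\end{equation}

These quantities have a direct meaning on data. Let $\pi$ be the maximum likelihood fit, with all cliques of order 2 allowed, to $n$ binary spectra, and assume that it exists. Then $nR$ is the sum of the Pearson statistics $\chi^2(s,t)$, and $2nD(\pi)$ is the likelihood ratio statistic against independence. Our upper bounds are thus also deterministic inequalities between these two statistics.

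\section{Control of Discrimination Performance by the Total $\chi^2$}

\begin{proposition}\label{upper}
Let $\pi$ be an autologistic distribution such that all eigenvalues of $C$ are at least $\delta>0$. Put $U=2R/(\tau\delta)^2$. Then
\[
D(\pi)\le \frac{25}{\tau}\,U\,e^{20U}.
\]
If $U\le1$, then $D(\pi)\le 2R/\delta$.
\end{proposition}

\noindent\textbf{Proof:} See Appendix \ref{Aupper}.

\medskip
The bound gives a precise range of validity to the independent approximation. Let $\pi^+,\pi^-$ be two autologistic distributions with totals $R^\pm\le\tau^2/8$. We may take $\delta=1/2$, so Pinsker's inequality places $\pi^\pm$ within total variation distance $\sqrt{2R^\pm}$ of $\bar\pi^\pm$. The separator computed from the frequencies alone therefore has an error within $\sqrt{2R^+}+\sqrt{2R^-}$ of the optimal error, for any number of sites.

A linear bound also holds for large $R$ when the whole spectrum of $C$ is close to 1. This is a routine consequence of the dichotomized Gaussian model (Emrich and Piedmonte, 1991), which we record for comparison.

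\begin{proposition}\label{linear}
There is $c_\tau>0$ such that $\|C-\Id\|\le c_\tau$ implies $D(\pi)\le R/c_\tau$.
\end{proposition}

\noindent\textbf{Proof:} See Appendix \ref{Alinear}.

\section{The Critical Value $R=1/2$}

The eigenvalues of $C$ are at least $1-\sqrt{2R}$. So Proposition \ref{upper} applies without any spectral assumption when $R<1/2$. This range cannot be enlarged.

\begin{proposition}\label{critical}
The infimum of $\ERR(\pi)$, over all $d$ and all autologistic distributions with $R(\pi)\le R_0$, is positive if and only if $R_0<1/2$. Moreover, for all large $d$ there is an autologistic distribution on $d$ sites, with all frequencies equal to $1/2$, such that
\[
R\le\tfrac12+O(d^{-1/4}),\qquad \max_{s\ne t}|\rho_{st}|=o(1),\qquad \ERR(\pi)\le d^4\,2^{-d}.
\]
\end{proposition}

\noindent\textbf{Proof:} See Appendix \ref{Acritical}.

\medskip
By \eqref{BH}, these models have $D(\pi)\ge d\log2-O(\log d)$. When $R_0$ crosses $1/2$, the largest possible multi-information thus jumps from a constant to almost its absolute maximum $d\log 2$.

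The critical value does not mark the point where the parameters become unbounded. Three fair bits conditioned not to be all equal have $R=1/3$, and they are a limit of autologistic distributions with diverging interactions. Proposition \ref{critical} therefore cannot be proved by bounding $\theta$ in terms of $R$.

\section{Exponential Growth for Well Conditioned Models}

\subsection{Sharpness of the upper bound}

The models of Proposition \ref{critical} have a nearly singular correlation matrix, which an eigenvalue computation would reveal. If $C$ is well conditioned, a Gaussian vector has multi-information $-\frac12\log\det C=O(R)$. One could expect the same of autologistic distributions, which are the binary maximum entropy models. Our main result shows that they behave quite differently.

\begin{proposition}\label{lower}
There are absolute constants $\delta_0,c_0>0$, and an increasing sequence of integers $d$ with bounded successive ratios, with the following property. For each such $d$ there is an autologistic distribution $\pi$ on $d$ sites such that:
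\begin{enumerate}
\item all frequencies equal $1/2$, and the eigenvalues of $C$ lie in $[\delta_0,1/\delta_0]$;
\item $R\le c_0\log d$;
\item some set of at most $d^2$ configurations has probability at least $1-2^{-d}$.
\end{enumerate}
In particular $\ERR(\pi)\le d^2\,2^{-d}$ and $D(\pi)\ge d\log2-O(\log d)$.
\end{proposition}

\noindent\textbf{Proof:} See Appendix \ref{Alower}.

\medskip
Fix $\tau$ and $0<\delta\le\delta_0$. Consider all autologistic distributions, on any number of sites, with $R\le R_0$ and with eigenvalues at least $\delta$. Propositions \ref{upper} and \ref{lower} and inequality \eqref{BH} give, as $R_0\to\infty$,
\[
\sup D(\pi)=e^{\Theta(R_0)},\qquad \inf\ERR(\pi)=\exp\big(-e^{\Theta(R_0)}\big).
\]
In Proposition \ref{lower}, both $-\log\det C$ and the sum of all pairwise mutual informations are $O(\log d)$. Indeed they are at most $2R/\delta_0$ and $R$, respectively. Both underestimate $D(\pi)$ exponentially.

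\subsection{Principle of the construction}

Let $\chi_k(a)=(-1)^{k\cdot a}$ be the characters of $\mathbb F_2^t$, and let $N=2^t$. For independent uniform $a,b\in\mathbb F_2^t$, consider the $N$ spins $Y_k=\chi_k(a)$, with the single spin $k=b$ reversed. Their Hadamard transform is
\[
\sum_k\chi_k(l)\,Y_k=N\,\one_{l=a}-2\,\chi_a(b)\,\chi_l(b).
\]
The variance of this linear form comes from the rare first term, but its sign is almost always that of the second term. These signs form $N$ new spins. They are threshold functions of the old ones, so pair interactions can enforce them. Yet each new spin has correlation $O(1/N)$ with each old one, and the $N^2$ pairs add only $O(1)$ to $R$. Appendix \ref{Alower} turns this observation into an induction in which $N$ doubles at each stage, at a bounded cost in $R$.

\subsection{Consequence for feature selection}

The induction starts from a bounded number of auxiliary sites. The correlation matrix of all the other sites can be made to satisfy the hypothesis of Proposition \ref{linear}. If one discards the auxiliary sites and refits an autologistic model to the remaining frequencies and correlations, the multi-information then falls from $d\log2-O(\log d)$ to $O(\log d)$. Removing $O(1)$ sites before fitting can thus erase nearly all the dependence of the model.

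\section{Conclusion}

We have determined how much dependence an autologistic distribution can hide from the $\chi^2$ table used in clique discovery. Below the total $1/2$, the hidden dependence is bounded uniformly in the number of biomarkers and in the interactions. Above this value it can be almost maximal. A lower bound on the spectrum of the correlation matrix restores uniform control, and the optimal bound is then exponential in the total $\chi^2$.

These are worst case results. The extremal models have very large parameters, and the constants in Proposition \ref{lower} are far from any practical range. We have not determined the optimal dependence on $\delta$ and $\tau$, nor the largest admissible $\delta_0$.

\appendix
\section*{Appendix}

This appendix contains the complete proofs. The upper bounds rest on the maximum entropy property. Call a distribution $\nu$ \textit{matched} if it has the same moments of orders 1 and 2 as $\pi$. Since $\log(\pi/\bar\pi)$ is a quadratic polynomial, a matched $\nu$ satisfies
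\begin{equation}\label{maxent}
D(\nu\,\|\,\bar\pi)=D(\nu\,\|\,\pi)+D(\pi)\ge D(\pi).
\end{equation}

\section{Upper Bound on the Multi-Information}\label{Aupper}

We prove Proposition \ref{upper} by building a matched distribution one site at a time. Its linear version is the conditional linear family of Qaqish (2003). That family need not be a probability, and the work consists in correcting it. Our choice of a cutoff is similar in spirit to the critical index of Servedio (2007).

\subsection{Sequential matching}

Put $\Lambda=\tau^{-1/2}$ and $\xi_s=(X_s-m_s)/\sqrt{m_s(1-m_s)}$, so that $|\xi_s|\le\Lambda$. Note that $\delta\le1$. Order the sites so that $r_j=\sum_{i\ne j}\rho_{ij}^2$ is nonincreasing. Put $u_j=\Lambda^4r_j/\delta^2$, and $u_j=0$ for $j>d$. Then $\sum_ju_j=U$ and $u_j\le U/j$.

Let $g_j$ be the linear regression of $\xi_j$ on $\xi_1,\dots,\xi_{j-1}$. This linear form depends only on $C$, and under any matched distribution
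\[
\|g_j\|_2^2\le r_j/\delta\le u_j .
\]
An affine function $f=f_0+\sum_{i\le j}f_i\xi_i$ satisfies $\|f\|_2^2\ge\delta\sum_{i=0}^jf_i^2$. Hence
\begin{equation}\label{sup}
\|f\|_\infty\le\Lambda\sqrt{(j+1)/\delta}\;\|f\|_2 ,
\end{equation}
where $j+1$ may be replaced by $j$ if $f_0=0$.

Suppose that $\nu_{j-1}$ is matched on the first $j-1$ sites. Let $P$ be the orthogonal projection of $L^2(\nu_{j-1})$ on the affine functions. Let $y_j$ be a function of these sites such that
\begin{equation}\label{admissible}
|y_j|\le1/\Lambda,\qquad Py_j=g_j .
\end{equation}
Give site $j$ the conditional density $1+y_j\xi_j$ with respect to the Bernoulli$(m_j)$ law. The conditional mean of $\xi_j$ is then $y_j$, so the resulting distribution $\nu_j$ is matched. By the chain rule and the inequality $\log z\le z-1$, the divergence from the product measure increases by at most $\|y_j\|_2^2$.

If $U\le1$, inequality \eqref{sup} gives $\|g_j\|_\infty\le\Lambda^{-1}\sqrt{ju_j}\le1/\Lambda$. We may take $y_j=g_j$ for all $j$, and \eqref{maxent} yields $D(\pi)\le\sum_jr_j/\delta=2R/\delta\le U$. This proves both assertions in this case.

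\subsection{Correction of the linear family}

Assume now $U>1$, and put $k_0=\lceil32\Lambda^2Ue^{4U}\rceil$. There is an integer $k$ with
\[
k_0\le k\le k_0e^{16U},\qquad ku_k\le1/16 ,
\]
since otherwise the sum of the $u_k$ over this range would exceed $U$. If $k\ge d$, we simply use $D(\pi)\le k\log2$. Otherwise, let $\nu_k$ be the marginal of $\pi$ on the first $k$ sites. Its divergence from the product measure is at most $k\log2$.

For $j>k$, let $g_j'$ be $g_j$ truncated to the interval $[-1/(2\Lambda),1/(2\Lambda)]$, and put
\[
t_j=g_j-g_j',\qquad y_j=g_j'+Pt_j=g_j-(\Id-P)t_j,\qquad \varepsilon_j=\|t_j\|_2 .
\]
Then $Py_j=g_j$ and $\|y_j-g_j\|_2\le\varepsilon_j$. By \eqref{sup}, condition \eqref{admissible} holds as soon as
\begin{equation}\label{goal}
\Lambda^4\varepsilon_j^2/\delta\le1/(4j).
\end{equation}
Put $\kappa=2\Lambda^2/k$ and $S_j=\kappa+\sum_{k<i\le j}\varepsilon_i^2$. We prove by induction on $j$ both \eqref{goal} and the bound $S_j\le\kappa\prod_{k<i\le j}(1+4u_i)$.

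Suppose that $\nu_{j-1}$ has been constructed. The residuals $\xi_i-g_i$ are orthogonal, and for $i>k$ they have variance at least $1-u_i\ge1/2$. Hence
\[
g_j=p_j+\sum_{k<i<j}\lambda_i(\xi_i-g_i),\qquad \sum_i\lambda_i^2\le L_j:=2r_j/\delta=2\delta u_j/\Lambda^4,
\]
where $p_j$ is the regression of $\xi_j$ on the first $k$ sites. Since $\|p_j\|_2^2\le r_j/\delta$, inequality \eqref{sup} gives
\[
\|p_j\|_\infty\le\Lambda^{-1}\sqrt{ku_j}\le1/(4\Lambda).
\]
The sum $M=\sum_i\lambda_i(\xi_i-y_i)$ is a sum of martingale differences. Given the past, $\xi_i-y_i$ lies in an interval of length $2\Lambda$. The Azuma--Hoeffding inequality bounds the probability of $|M|>z$ by $2\exp(-z^2/(2\Lambda^2L_j))$, so that $E(M^4)\le16\Lambda^4L_j^2$. Since $(|M|-1/(4\Lambda))_+\le\Lambda M^2$, we have
\[
|t_j|\le\Lambda M^2+\sum_{k<i<j}|\lambda_i|\,|y_i-g_i| .
\]
Take $L^2$ norms and apply the Cauchy--Schwarz inequality to the sum. This gives
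\[
\varepsilon_j^2\le32\Lambda^6L_j^2+2L_j\sum_{k<i<j}\varepsilon_i^2
=\frac{4\delta u_j}{\Lambda^4}\Big(32\Lambda^2\delta u_j+\sum_{k<i<j}\varepsilon_i^2\Big)
\le\frac{4\delta u_j}{\Lambda^4}\,S_{j-1},
\]
where we used $u_j\le1/(16k)$. Therefore $S_j\le(1+4u_j)S_{j-1}$. Moreover $S_{j-1}\le\kappa e^{4U}\le1/(16U)$ and $u_j\le U/j$, which gives \eqref{goal}. The induction is complete.

Finally, $\|y_j\|_2^2\le u_j+\varepsilon_j^2$ by orthogonality, and $k\le33\Lambda^2Ue^{20U}$. By \eqref{maxent},
\[
D(\pi)\le k\log2+U+\tfrac1{16}\le25\Lambda^2Ue^{20U}.
\]
This proves Proposition \ref{upper}.

\section{Correlation Matrices Close to the Identity}\label{Alinear}

We prove Proposition \ref{linear}. Implied constants depend only on $\tau$. Let $z_s$ be the upper $m_s$-quantile of the standard Gaussian law, with density $\varphi$, and put $\kappa_s=\sqrt{m_s(1-m_s)}/\varphi(z_s)$. Threshold two standard Gaussians with correlation $x$ at $z_s$ and $z_t$. The correlation of the two resulting bits is a smooth function of $x$, which vanishes at $0$ with slope $1/(\kappa_s\kappa_t)$. For small $c_\tau$, it therefore equals $\rho_{st}$ at a point
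\[
x_{st}=\kappa_s\kappa_t\,\rho_{st}+O(\rho_{st}^2).
\]
Let $A$ be the symmetric matrix with these entries and zero diagonal. The remainder terms have absolute row sums $O(\|C-\Id\|^2)$. So $\|A\|\le1/2$ for small $c_\tau$, and $\|A\|_F^2=O(R)$.

Thresholding a Gaussian vector with covariance $\Id+A$ gives a matched distribution, and thresholding a standard Gaussian vector gives $\bar\pi$. By \eqref{maxent} and the data processing inequality,
\[
D(\pi)\le-\tfrac12\log\det(\Id+A)\le\tfrac12\|A\|_F^2=O(R).
\]
Decreasing $c_\tau$ if necessary completes the proof.

\section{Models at the Critical Value}\label{Acritical}

We prove Proposition \ref{critical}. From now on we use spins $\sigma_s=2x_s-1$. An even quadratic polynomial in $\sigma$ defines an autologistic distribution with all frequencies $1/2$ and with $\rho_{st}=E(\sigma_s\sigma_t)$. For any set $A$ of configurations, such a distribution satisfies
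\begin{equation}\label{set}
2\,\ERR(\pi)\le\pi(A^c)+|A|\,2^{-d}.
\end{equation}

For $R_0<1/2$, the infimum is positive by \eqref{BH} and Proposition \ref{upper} with $\delta=1-\sqrt{2R_0}$. Next take $d$ odd and $\pi\propto\exp(-\lambda(\sum_s\sigma_s)^2)$. As $\lambda\to\infty$, this converges to the uniform law on $\{\sum_s\sigma_s=\pm1\}$. The limit has $\rho_{st}=-1/d$, hence $R=(d-1)/(2d)<1/2$, and its error is $O(d^{-1/2})$ by \eqref{set}. So the infimum vanishes for $R_0\ge1/2$.

For the last assertion we use the random number partitioning model (Mertens, 1998; Borgs \textit{et al.}, 2001). Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and put
\[
w(\sigma)=\exp\Big(-\frac{\lambda}{2d}\langle g,\sigma\rangle^2\Big),\qquad Z=\sum_\sigma w(\sigma),\qquad \pi=w/Z,\qquad \sqrt{1+\lambda}=2^d/d^3 .
\]
Then $E\,w(\sigma)=(1+\lambda)^{-1/2}$, so $EZ=d^3$. With $q=\langle\sigma,\sigma'\rangle/d$ and $\kappa=\lambda/(1+\lambda)=1-d^64^{-d}$, a Gaussian integral gives
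\[
E[w(\sigma)w(\sigma')]=(1+\lambda)^{-1}\phi(q),\qquad \phi(q)=(1-\kappa^2q^2)^{-1/2}.
\]
We also have $2RZ^2=\sum_{\sigma,\sigma'}w(\sigma)w(\sigma')(d^2q^2-d)$. Let $q$ now be the mean of $d$ independent uniform signs. We obtain
\[
E(Z^2)=d^6\,E\phi(q),\qquad E(2RZ^2)=d^6\,E[(d^2q^2-d)\phi(q)].
\]

For $|q|\le1/2$ one has $\phi(q)=1+\kappa^2q^2/2+O(q^4)$. The event $1/2<|q|<1$ has probability at most $2e^{-d/8}$, and on it $\phi(q)\le\sqrt d$. The event $|q|=1$ has probability $2^{1-d}$, and on it $\phi(q)\le2^d/d^3$. Since $Eq^2=1/d$, $Eq^4=(3d-2)/d^3$ and $Eq^6=O(d^{-3})$, it follows that
\[
E(Z^2)=d^6\,(1+O(1/d)),\qquad E(2RZ^2)=d^6\,(1+O(1/d)).
\]

Let $A=\{\sigma:w(\sigma)\ge4^{-d}\}$. Then $E|A|=O(2^d\sqrt{d/\lambda})=O(d^{7/2})$. Put $\varepsilon=d^{-1/4}$. By Markov's inequality, the event $2RZ^2\le(1+\varepsilon)d^6$ has probability at least $\varepsilon/2$ for large $d$. Each of the events
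\[
|Z/d^3-1|>\varepsilon,\qquad |A|>d^4,\qquad |g|<1
\]
has probability $O(d^{-1/2})$. So we can fix $g$ in the first event and outside the other three. Then $R\le1/2+O(\varepsilon)$ and $\pi(A^c)\le2^{-d}/Z\le2^{-d}$, and \eqref{set} gives the bound on the error.

It remains to bound the individual correlations. Put $v=g/|g|$. We have $\langle v,\sigma\rangle^2=O(d^2/\lambda)$ on $A$, and $\langle v,\sigma\rangle^2\le d$ everywhere. Hence $v^\top Cv\to0$, and
\[
\|C-\Id+vv^\top\|_F^2=2R-1+2\,v^\top Cv\to0 .
\]
The diagonal entries show that $\max_sv_s^2\to0$. The other entries then show that $\max_{s\ne t}|\rho_{st}|\to0$. This completes the proof.

\section{Construction of Well Conditioned Models}\label{Alower}

We prove Proposition \ref{lower}. We construct a small set of configurations which is the zero set of a nonnegative quadratic polynomial, and on which the spins are nearly orthonormal.

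\subsection{Systems of gates}

All sample spaces $\Omega$ below are finite and carry the uniform probability. They are obtained from an initial space $\Omega_0$ by appending bits and relabeling, so each $\omega\in\Omega$ has an ancestor $\omega_0\in\Omega_0$. A \textit{system} is a list $Y$ of functions $\Omega\to\{\pm1\}$, called \textit{gates}. A function on $\Omega$ is \textit{affine}, or \textit{quadratic}, if it is a polynomial of degree at most 1, or at most 2, in the gates.

We attach to every system an auxiliary binary vector $W=(W_z,W_z')_{z\in\Omega_0}$. Given $\omega$, the pair indexed by $z=\omega_0$ is uniform on $\{(1,0),(0,1),(1,1)\}$, and all the other pairs are $(0,0)$. The system is \textit{exposed} if the support of $(Y,W)$ is the zero set of a polynomial of degree at most 2 which is nonnegative on the whole cube.

Any system on $\Omega_0$ which separates points is exposed. Indeed, with $\Sigma=\sum_z(w_z+w_z')$, we may use the polynomial
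\begin{equation}\label{seed}
(\Sigma-1)(\Sigma-2)+\sum_z(w_z+w_z')\sum_s\big(1-y_sY_s(z)\big).
\end{equation}

The next lemma adapts the argument by which Chow (1961) showed that a threshold function is determined by its correlations with its inputs.

\begin{lemma}\label{threshold}
Suppose that the system is exposed and that every function on $\Omega$ is quadratic. Let $h_1,\dots,h_m$ be affine.

(i) If no $h_j$ ever vanishes, adding the gates $\sign h_j$ gives an exposed system.

(ii) Suppose that exactly one $h_j$ vanishes at each $\omega$. Append a bit $\zeta\in\{0,1\}$, and add the gates $\sign h_j$ with the convention $\sign0=1-2\zeta$. This gives an exposed system on $\Omega\times\{0,1\}$.
\end{lemma}

\noindent\textbf{Proof:} Let $q$ expose the system. Let $p$ be a polynomial of degree at most 2 in the gates which equals $\sum_j|h_j|$ on $\Omega$. With new variables $y_j'\in\{\pm1\}$, consider $Lq+p-\sum_jy_j'h_j$. For large $L$, it is positive wherever $q>0$. Where $q=0$, it equals $\sum_j(|h_j|-y_j'h_j)$. This is nonnegative, and vanishes exactly when $y_j'=\sign h_j$ for all $j$ such that $h_j\ne0$. \hfill$\square$

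\medskip
Our spaces have the form $G\times G\times E$, with coordinates $(a,b,e)$, where $G=\mathbb F_2^t$, $t\ge66$ and $N=2^t$. The system is \textit{resolved by $a$} if:
\begin{itemize}
\item every function of $a$ is affine;
\item on each fiber $\{a=\text{constant}\}$, every function agrees with some affine function.
\end{itemize}
Every function on $\Omega$ is then quadratic, because the indicator of a point is a product of two affine functions. Adding gates on the same space preserves this property. All definitions and lemmas below have mirror versions, obtained by exchanging $a$ and $b$.

\subsection{Carriers and layers}

Let $u'$ and $u$ be the first and last basis vectors of $G$, and let $V=\{0,u,u',u+u'\}$. A \textit{$b$-carrier with message $s$}, where $s$ is a function on $\Omega$, is a family of affine functions $(\ell_k)_{k\in G}$ such that
\[
\ell_k=s\,\chi_k(b)\qquad\text{whenever } a+k\notin\{0,u\}.
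\]

A layer will consume $3^{33}$ carriers and produce $4^{27}$ new ones. Note that $4^{27}>3^{34}$. The gain comes from a known low rank sign representation of a Hadamard matrix (see Forster \textit{et al.}, 2003). Let $v_1,\dots,v_4\in\{\pm1\}^3$ be the vertices of a regular tetrahedron, so that $\langle v_i,v_j\rangle$ equals $3$ if $i=j$ and $-1$ otherwise. For $I,J\in\{1,2,3,4\}^{33}$, put
\[
v_I=v_{I_1}\otimes\cdots\otimes v_{I_{33}},\qquad H_{IJ}=\sign\langle v_I,v_J\rangle .
\]
Then $H$ is the 33rd tensor power of a $4\times4$ Hadamard matrix with row sums $-2$.

Write $J=(i,\sigma,j)$, where $i$ consists of the first 27 coordinates, $\sigma$ is the next one, identified with an element of $V$, and $j$ consists of the last 5. For fixed $I,i,\sigma$, the 1024 signs $H_{IJ}$ have sum $\pm32$. So at least 496 of them take each value. Let $I(a)$ be the index coded by the first 66 bits of $a$.

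A \textit{$b$-layer} is specified by a \textit{sign} $\epsilon:G\times G\to\{\pm1\}$ and by $4^{27}$ integer valued \textit{messages} $s_i$ on $\Omega$, with $|s_i|\le200$. Messages that we do not mention are $0$. The gates $Y_{J,k}$ of the layer, for $k\in G$, have \textit{principal parts}
\[
M_{J,k}=\epsilon\,H_{I(a),J}\,\chi_k(b).
\]
They are defined as follows.
\begin{itemize}
\item If $a+k\notin\{0,u,u'\}$, then $Y_{J,k}=M_{J,k}$.
\item If $a+k\in\{0,u\}$, then $Y_{J,k}=1$.
\item If $a+k=u'$, then $Y_{J,k}=M_{J,k}$, except that in each group $(i,\sigma)$ the first $F_{i,\sigma}$ entries equal to $+1$ are changed to $-1$.
\end{itemize}
To specify the numbers $F_{i,\sigma}$, put
\begin{gather*}
c_{i,\sigma}=\epsilon\sum_jH_{I(a),(i,\sigma,j)}=\pm32,\\
\gamma_{i,\sigma}=-\sum_{\sigma'\in\sigma+u'+\{0,u\}}c_{i,\sigma'}\,\chi_{a+\sigma+\sigma'+u'}(b)\in\{0,\pm64\},\\
F_{i,\sigma}=248+\tfrac12\gamma_{i,\sigma}-s_i\,\one_{\sigma=0}\in[16,480].
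\end{gather*}

Suppose that the layer belongs to the system and that all functions of $a$ are affine. Then the functions
\begin{align*}
S_{i,\sigma,k}&:=\sum_jY_{(i,\sigma,j),k}-1024\,\one_{a+k\in\{0,u\}}+496\,\one_{a+k=u'}\\
&\phantom{:}=c_{i,\sigma}\chi_k(b)\big(1-\one_{a+k\in\{0,u\}}\big)+(496-2F_{i,\sigma})\,\one_{a+k=u'}
\end{align*}
are affine. So are the sums $T_{i,k}=\sum_{\sigma\in V}S_{i,\sigma,k+\sigma+u'}$. Put $c_i=\sum_\sigma c_{i,\sigma}\chi_{\sigma+u'}(b)$, so that $|c_i|\le128$. The difference $T_{i,k}-c_i\chi_k(b)$ vanishes unless $k=a+\sigma$ for some $\sigma\in V$, and it then equals $\gamma_{i,\sigma}+496-2F_{i,\sigma}$. Hence
\begin{equation}\label{T}
T_{i,k}=c_i\,\chi_k(b)+2s_i\,\one_{a=k}.
\end{equation}
Taking the Hadamard transform, we get the affine functions
\begin{equation}\label{output}
\ell^i_l:=\tfrac12\sum_k\chi_k(l)\,T_{i,k}=s_i\,\chi_l(a)+\tfrac12Nc_i\,\one_{b=l}.
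\end{equation}
Thus a $b$-layer produces $a$-carriers with messages $s_i$.

We say that a system \textit{feeds} the $b$-layers of sign $\epsilon$ if it has $3^{33}$ $b$-carriers whose messages are the coordinates of $\epsilon\,v_{I(a)}$.

\begin{lemma}\label{layer}
Suppose that the system is exposed, is resolved by $a$, and feeds the $b$-layers of sign $\epsilon$. Then adding such a layer, with arbitrary messages, gives an exposed system.
\end{lemma}

\noindent\textbf{Proof:} Collect the carriers into vectors $\ell_k$, which equal $\epsilon\,v_{I(a)}\chi_k(b)$ when $a+k\notin\{0,u\}$. For large $L$, consider the affine function
\[
h^0_{J,k}=\langle v_J,\ell_k\rangle+L\,\one_{a+k\in\{0,u\}}-|\langle v_J,v_{I(a)}\rangle|\,\one_{a+k=u'} .
\]
It vanishes exactly where $a+k=u'$ and $M_{J,k}=1$. Everywhere else its sign is $Y_{J,k}$. Since the system is resolved by $a$, there is an affine function $\psi_{J,k}$ which equals $Y_{J,k}$ on the fiber $a=k+u'$. For small $\eta>0$, the function $h^0_{J,k}+\eta\psi_{J,k}$ never vanishes and has sign $Y_{J,k}$. Apply Lemma \ref{threshold}(i). \hfill$\square$

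\subsection{Appending one bit}

\begin{lemma}\label{bit}
Let $\Omega=G\times G\times E$ with $|E|\le2$, and let $\epsilon,\epsilon'$ be two signs. Suppose that the system is exposed, is resolved both by $a$ and by $b$, and feeds the $b$-layers of sign $\epsilon$. Append a uniform coordinate $Z\in\{\pm1\}$ and put $\beta=Z\chi_a(b)$. One obtains an exposed system, resolved by $b$, by adding:
\begin{enumerate}
\item a $b$-layer of sign $\epsilon$;
\item $N$ gates $X_l$, equal to their principal parts $Z\chi_l(a)$ when $b\ne l$, and to $1$ when $b=l$;
\item an $a$-layer of sign $\epsilon'$, in which $2\cdot3^{33}$ messages are arbitrary prescribed $\pm1$ valued functions on the new space;
\item the $N$ gates $\beta\chi_k(b)$, which are their own principal parts.
\end{enumerate}
In particular, all functions of $(b,\beta)$ become affine.
\end{lemma}

\noindent\textbf{Proof:} \textit{Step 1.} In the $b$-layer, take the coordinates of $\epsilon'v_{I(b)}$ as messages. Also reserve one index $i_e$, with message $0$, for each $e\in E$.

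We modify the proof of Lemma \ref{layer} in one place. At $\omega=(a,b,e)$, consider $k=a+u'$ and the group $(i_e,0)$. Select the first entry $+1$ which is left unchanged. It exists because $F_{i_e,0}<496$. For this gate and this $\omega$, prescribe the value $0$ for $\psi_{J,k}$ instead of $1$.

Exactly one of the functions $h^0_{J,k}+\eta\psi_{J,k}$ now vanishes at each $\omega$. Lemma \ref{threshold}(ii) gives an exposed system with a new bit $\zeta$. The gates added form the $b$-layer in which the reserved messages are $s_{i_e}=-\zeta\,\one_e$, where $\one_e$ is the indicator that the third coordinate equals $e$.

Fix a $b$-fiber of the new space. On this fiber, every function of the old variable $\omega$ agrees with an affine function. This applies to $c_i\chi_k(b)$. By \eqref{T}, it therefore applies also to $\zeta\,\one_e\one_{a=k}$, for all $e$ and $k$. Together these functions span all functions on the fiber. So the new system is resolved by $b$.

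\textit{Step 2.} Put $Z=1-2\zeta$. By \eqref{output}, for large $L$ the affine function
\[
\chi_l(a)+2\sum_{e\in E}\ell^{i_e}_l+L\,\one_{b=l}
\]
never vanishes and has sign $X_l$. Add these gates by Lemma \ref{threshold}(i).

\textit{Step 3.} The system now feeds the $a$-layers of sign $\epsilon'$. By the mirror version of Lemma \ref{layer}, add such a layer with the prescribed messages and with one more message $200\beta$. For this last message, the mirror version of \eqref{output} gives affine functions
\[
\ell_k=200\,\beta\chi_k(b)+\tfrac12Nc\,\one_{a=k},\qquad |c|\le128 .
\]

\textit{Step 4.} We have $\sum_l\chi_k(l)(X_l-\one_{b=l})=NZ\,\one_{a=k}-\beta\chi_k(b)$. Hence the function
\[
\ell_k+100\sum_l\chi_k(l)(X_l-\one_{b=l})=100\,\beta\chi_k(b)+N\big(100Z+\tfrac c2\big)\one_{a=k}
\]
is affine. When $a=k$ we have $\beta\chi_k(b)=Z$, and $100Z+c/2$ has sign $Z$. So this function never vanishes, and its sign is $\beta\chi_k(b)$ everywhere. Lemma \ref{threshold}(i) adds the last $N$ gates. \hfill$\square$

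\subsection{The induction}

Let $t_0\ge66$, to be fixed later. For each $t\ge t_0$, let $\epsilon^t_1,\dots,\epsilon^t_5$ be signs on $\mathbb F_2^t\times\mathbb F_2^t$. Say that a system on this space is \textit{ready} if it is exposed, if all functions of $a$ and all functions of $b$ are affine, and if it feeds the $b$-layers of sign $\epsilon^t_1$. A ready system is resolved both by $a$ and by $b$.

Start on $\Omega_0=\mathbb F_2^{t_0}\times\mathbb F_2^{t_0}$. Take the gates $\chi_k(a)$ and $\chi_k(b)$ for $k\ne0$, together with an $a$-layer of some sign $\epsilon_0$ whose messages are the coordinates of $\epsilon_1^{t_0}v_{I(a)}$. This system is ready by \eqref{seed} and \eqref{output}.

Stage $t$ transforms a ready system as follows.
\begin{enumerate}
\item Apply Lemma \ref{bit} with signs $\epsilon^t_1,\epsilon^t_2$, prescribing the coordinates of $\epsilon^t_3v_{I(a)}$ as messages. This appends $Z$ and $\beta=Z\chi_a(b)$. The system is resolved by $b$. It is also resolved by $a$, because $(b,\beta)$ are coordinates on each $a$-fiber.
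\item By Lemma \ref{layer}, add a $b$-layer of sign $\epsilon^t_3$ whose messages are the coordinates of $\epsilon^t_4v_{I(b)}$.
\item Apply the mirror version of Lemma \ref{bit} with signs $\epsilon^t_4,\epsilon^t_5$. This appends $Z'$ and $\alpha=Z'\chi_a(b)$, and makes all functions of $(a,\alpha)$ affine. Code $\alpha,\beta$ as bits, and relabel the space as $\mathbb F_2^{t+1}\times\mathbb F_2^{t+1}$ by $a^*=(b,\beta)$ and $b^*=(a,\alpha)$. Prescribe the messages $s$ and $\alpha s$, where $s$ runs over the coordinates of $\epsilon_1^{t+1}v_{I(a^*)}$.
\end{enumerate}
For each such $s$, formula \eqref{output} gives affine functions equal to $s\chi_k(a)$ and to $\alpha s\chi_k(a)$ whenever $b\ne k$. Index them by $k^*=(k,0)$ and $k^*=(k,1)$, respectively. They equal $s\chi_{k^*}(b^*)$ unless the first $t$ bits of $a^*+k^*$ vanish. So they form a $b^*$-carrier with message $s$, and the new system is ready.

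Stop on reaching $\mathbb F_2^{t_1}\times\mathbb F_2^{t_1}$, where $t_1>t_0$ is arbitrary. Stage $t$ has added five layers of $4^{33}2^t$ gates each, and four \textit{short families} of $2^t$ gates each.

\subsection{Choice of the signs}

The principal parts depend on the signs but not on the messages. We may therefore choose all the signs before building the gates. Implied constants in this subsection are absolute, and in particular independent of $t_0$ and $t_1$.

Include the constant function $1$ in the list of gates. This function and the initial characters are their own principal parts, and they are orthonormal. Within each layer and each short family, the principal parts are also orthonormal. We now bound the inner products between different families. List the initial layer first. At each stage, list the five layers before the four short families.

The first two short families of a stage are odd in $Z$, so they are orthogonal to all functions of $(a,b)$. The last two are odd in $Z'$, so they are orthogonal to all functions of $(a,b,Z)$. Within the first pair,
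\[
E\big[Z\chi_l(a)\cdot\beta\chi_k(b)\big]=\chi_l(k)/N ,
\]
and the second pair is similar. These two cross matrices have Frobenius norm $1$ and operator norm $N^{-1/2}$.

Consider now a layer at level $t$, with $m'=4^{33}N$ principal parts, written as a vector $\epsilon(a,b)\,x(a,b)$. The $m=O(N)$ principal parts listed before it are functions of $(a,b)$, and form a vector $y(a,b)$. Assume inductively that their Gram matrix has norm at most 2. The cross matrix is
\[
\Gamma=N^{-2}\sum_{a,b}\epsilon(a,b)\,x(a,b)\,y(a,b)^\top .
\]
Take the values $\epsilon(a,b)$ to be independent uniform signs. Then $E\|\Gamma\|_F^2=mm'/N^2=O(1)$.

We use the matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1). For fixed $m'\times m$ matrices $B_i$ and independent uniform signs $\epsilon_i$, it states that
\[
E\Big\|\sum_i\epsilon_iB_i\Big\|\le\sqrt{2v\log(m+m')},\qquad v=\max\Big\{\Big\|\sum_iB_iB_i^\top\Big\|,\Big\|\sum_iB_i^\top B_i\Big\|\Big\}.
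\]
Here $v\le\max\{m,2m'\}/N^2=O(1/N)$. By Markov's inequality, some choice of $\epsilon$ gives both
\[
\|\Gamma\|_F^2=O(1)\qquad\text{and}\qquad\|\Gamma\|=O(\sqrt{t/N}).
\]

Let $\mathbf M$ be the linear map which sends a vector of coefficients to the corresponding combination of principal parts in $L^2(\Omega)$. Summing over the families, we get
\[
\|\mathbf M^*\mathbf M-\Id\|=O\Big(\sum_{t\ge t_0}\sqrt{t\,2^{-t}}\Big),\qquad \|\mathbf M^*\mathbf M-\Id\|_F^2=O(t_1).
\]
For large $t_0$ the first bound is at most $1/2$, which justifies the inductive assumption.

Define $\mathbf Y$ in the same way from the gates, and put $\mathbf\Delta=\mathbf Y-\mathbf M$. In a family at level $t$, each gate differs from its principal part with probability at most $3/N$. At each $\omega$, at most $3\cdot4^{33}$ gates of the family do so. By the Cauchy--Schwarz inequality, the corresponding block of $\mathbf\Delta$ has operator norm $O(N^{-1/2})$. Its Hilbert--Schmidt norm is $O(1)$. Hence
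\[
\|\mathbf\Delta\|=O(2^{-t_0/2}),\qquad\|\mathbf\Delta\|_F^2=O(t_1).
\]
We also have
\[
\|\mathbf Y^*\mathbf Y-\mathbf M^*\mathbf M\|_F\le\big(2\|\mathbf M\|+\|\mathbf\Delta\|\big)\|\mathbf\Delta\|_F ,
\]
and the same inequality holds for operator norms. We can therefore fix $t_0$ so that, for all $t_1$,
\begin{equation}\label{gram}
\|\mathbf Y^*\mathbf Y-\Id\|\le\tfrac12\min\{1,c_{1/2}\},\qquad\|\mathbf Y^*\mathbf Y-\Id\|_F^2=O(t_1),
\end{equation}
where $c_{1/2}$ is the constant of Proposition \ref{linear} for $\tau=1/2$.

\subsection{Passage to an autologistic distribution}

Code $W$ by spins. It has $p=2|\Omega_0|$ coordinates, and $p$ is now an absolute constant. Write $W=\bar W+W^\perp$, where $\bar W=E(W\mid\omega)$. The vector $W^\perp$ is orthogonal to all functions of $\omega$.

The covariance matrix of $W^\perp$ is block diagonal. Each block is $1/|\Omega_0|$ times the covariance of the uniform law on three noncollinear points of the plane. So this matrix is at least $\kappa\,\Id$, for an absolute $\kappa>0$. For $f=\mathbf Yx+\langle y,W\rangle$, we deduce from this and from \eqref{gram} that
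\[
\kappa|y|^2\le\|f\|_2^2,\qquad \tfrac12|x|\le\|f\|_2+\sqrt p\,|y|,\qquad \|f\|_2\le2|x|+\sqrt p\,|y| .
\]
Hence the Gram matrix $C_\infty$ of $(1,Y,W)$ has its eigenvalues in a fixed compact subset of $(0,\infty)$. In particular its rows have bounded Euclidean norms. The $p$ new rows and columns thus add only $O(1)$ to the squared Frobenius norm in \eqref{gram}.

Let $\sigma_0$ be an independent uniform sign, and consider the spin vector $\sigma_0\cdot(1,Y,W)$. Its length $d$ is of order $2^{t_1}$, with $d\ge4^{33}2^{t_1}$. Its coordinates have mean zero, and its correlation matrix is $C_\infty$, with $\|C_\infty-\Id\|_F^2=O(\log d)$. Since $Y$ separates the points of $\Omega$, this vector is uniform on a set $A$ of $6\cdot4^{t_1}\le d^2$ configurations.

Let $q$ expose the final system, and put $\tilde q(\sigma_0,\sigma)=q(\sigma_0\sigma)$. Because $\sigma_0^2=1$, this is an even polynomial of degree at most 2 on $\{\pm1\}^d$. It is nonnegative, and its zero set is $A$. The autologistic distributions $\pi_\lambda\propto\exp(-\lambda\tilde q)$ therefore have all frequencies $1/2$, and they converge to the uniform law on $A$ as $\lambda\to\infty$.

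For large $\lambda$, the distribution $\pi_\lambda$ has the three properties of Proposition \ref{lower}. Its last assertion follows from \eqref{set} and \eqref{BH}. By \eqref{gram}, the sites other than $W$ also satisfy the hypothesis of Proposition \ref{linear}, as claimed in Section 5.3. This completes the proof.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Albanna, B. F., Hillar, C., Sohl-Dickstein, J. and DeWeese, M. R. (2017). Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. \textit{Entropy} \textbf{19}, 427.
\item Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. \textit{Random Structures and Algorithms} \textbf{19}, 247--288.
\item Bretagnolle, J. and Huber, C. (1979). Estimation des densit\'es: risque minimax. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} \textbf{47}, 119--137.
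\item Chow, C. K. (1961). On the characterization of threshold functions. \textit{Symposium on Switching Circuit Theory and Logical Design}, 34--38.
\item Daskalakis, C., Dikkala, N. and Kamath, G. (2019). Testing Ising models. \textit{IEEE Transactions on Information Theory} \textbf{65}, 6829--6852.
\item Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. \textit{Electronic Journal of Statistics} \textbf{14}, 2338--2361.
\item Emrich, L. J. and Piedmonte, M. R. (1991). A method for generating high-dimensional multivariate binary variates. \textit{The American Statistician} \textbf{45}, 302--304.
\item Forster, J., Schmitt, N., Simon, H. U. and Suttorp, T. (2003). Estimating the optimal margins of embeddings in Euclidean half spaces. \textit{Machine Learning} \textbf{51}, 263--281.
\item Kong, A. and Azencott, R. (2014). Markov random fields and mass spectra discrimination. arXiv:1410.3234.
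\item Li, Y. and Risteski, A. (2016). Approximate maximum entropy principles via Goemans--Williamson with applications to provable variational methods. arXiv:1607.03360.
\item Mertens, S. (1998). Phase transition in the number partitioning problem. \textit{Physical Review Letters} \textbf{81}, 4281--4284.
\item Qaqish, B. F. (2003). A family of multivariate binary distributions for simulating correlated binary variables with specified marginal means and correlations. \textit{Biometrika} \textbf{90}, 455--463.
\item Roudi, Y., Nirenberg, S. and Latham, P. E. (2009). Pairwise maximum entropy models for studying large biological systems: when they can work and when they can't. \textit{PLoS Computational Biology} \textbf{5}, e1000380.
\item Schneidman, E., Berry, M. J., Segev, R. and Bialek, W. (2006). Weak pairwise correlations imply strongly correlated network states in a neural population. \textit{Nature} \textbf{440}, 1007--1012.
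\item Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. \textit{Computational Complexity} \textbf{16}, 180--209.
\item Sessak, V. and Monasson, R. (2009). Small-correlation expansions for the inverse Ising problem. \textit{Journal of Physics A} \textbf{42}, 055001.
\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \textit{Foundations and Trends in Machine Learning} \textbf{8}, 1--230.
\end{list}

\end{document}
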